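# Rank Bounds for Sampling Coupled Gaussian Process Surrogates: Application to Coregionalized Matérn Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty in a coupled system of Gaussian process (GP) surrogates is often propagated by replacing the posterior error with a Gaussian field of finite rank $N$. The constant-offset scheme of Abboud, de Lambert, Garnier and Leturcq is the simplest example. This work bounds how far such a replacement can be improved. Accuracy is measured in total variation on the coupled solution, for a fixed design, as the amplitude $\varepsilon$ of the posterior error tends to zero. The surrogate has $d\ge2$ inputs, $D\ge2$ outputs, and at least three latent Matérn components with half-integer smoothness $\ge 3/2$ and generic hyperparameters. For almost every sufficiently large noise-free design and almost every nominal input, every $C^k$ field of rank
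$$N<\frac{D+1}{2}+\Big(1-\frac1k\Big)\frac{d(D-1)}{2},$$
chosen independently of $\varepsilon$ and of the coupling gain, has error at least of order $\varepsilon^k$ for generic couplings. Conversely, away from the design points, one field of rank $D(\lceil d/2\rceil+2)$ has error $O(e^{-c/\varepsilon^2})$ for every nondegenerate $C^1$ coupling. In this setting, exponential accuracy therefore takes rank $dD/2+O(d+D)$. With at most two latent components, rank $D$ suffices.

## 1. Introduction

When the solvers of a multiphysics problem are replaced by GP surrogates, the coupled state becomes the fixed point of a random map. Sampling it exactly requires conditioning the GP along each trajectory. Abboud et al. [1] avoid this cost by adding random constant offsets to the posterior mean. They bound the dispersion of the resulting outputs, compare their law numerically with the exact one, and note that the scheme also applies to the linear model of coregionalization (LMC). Related shortcuts are used in multidisciplinary optimization: the posterior standard deviation times one normal variable per output [2], and random features [3]. Each of them replaces the posterior error by a finite Gaussian expansion. This raises the question of how accurate the coupled law can be with $N$ terms.

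This work answers the question to leading order for smooth expansions of generic Matérn LMC posteriors, in the limit of small surrogate uncertainty at a fixed, sufficiently large design. Constant offsets have an error of first order. A single expansion with about $dD/2$ terms has an exponentially small error away from the design points. Below this threshold, every smooth expansion again has at least a first-order error, for generic couplings and an open dense set of nominal inputs. Theorem 2 gives the precise statement.

Several ingredients come from earlier work. Hinkley's approximation for a ratio of normal variables [4] is a scalar linear instance of exponential accuracy. Nicolaescu [6], and Nicolaescu and Savale [7], showed that the expected signed zero set of a Gaussian section is determined by a metric and a connection. The density in Proposition 1 is a version of that computation and of the Mathai–Quillen form [5]. Finite-rank realizations of connections go back to Narasimhan and Ramanan [8], with economical versions and dimension counts in the work of Gromov [9] and D'Ambra [10]. Proposition 3 is a result of this known kind, and we give a short proof using Günther's method [11]. The contributions here are the two-sided link with the sampling error, the tradeoff between rank and accuracy, and the proof that the obstruction occurs for actual Matérn posteriors. Section 2 treats general Gaussian fields, and Section 3 applies the results to the LMC.

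## 2. General Methodology

### 2.1 Coupled solutions and finite-rank samplers

**Notation.** Throughout, $d,D\ge2$. The surrogate is
$$f=\bar\mu+\varepsilon e:\mathbb R^d\to\mathbb R^D,$$
where $\bar\mu$ is $C^1$ and Lipschitz, and $e$ is a centered Gaussian field with $C^1$ paths. For noise-free data, the factor $\varepsilon$ corresponds to multiplying the prior kernel by $\varepsilon^2$. Estimates are stated for small $\varepsilon$. The constants $c,C>0$ may depend on all the data of the problem except $\varepsilon$. The density of $\mathcal N(0,\Sigma)$ is written $\varphi_\Sigma$.

**Definition 1 (Coupling).** A coupling is a $C^1$ map $\Psi:\mathbb R^D\to\mathbb R^d$ together with a zero $u^\star$ of $F(u)=u-\bar\mu(\Psi(u))$ at which the Jacobian $F'(u^\star)$ is invertible. Its *nominal input* is $x^\star=\Psi(u^\star)$. Its *response map* is $\psi=\Psi\circ F^{-1}$, defined near $0$. Its *gain* is $J=\psi'(0)\in\mathbb R^{d\times D}$.

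The map $\Psi$ collects the transfer operators and the other solvers. The Jacobian is invertible whenever $\bar\mu\circ\Psi$ is a contraction, as assumed in [1].

A property holds for *generic couplings at $x^\star$* if it holds whenever the nominal input is $x^\star$ and $J$ avoids a certain proper algebraic set. Such couplings always include contractive ones. Indeed, for small $G$, the affine map $\Psi(u)=x^\star+G(u-\bar\mu(x^\star))$ gives contraction modulus at most $1/2$, and its gain $G(I-\bar\mu'(x^\star)G)^{-1}$ ranges over a neighborhood of $0$.

**Coupled solution.** With $Z=e\circ\psi$ and $F(u)=\varepsilon w$, the equation $u=f(\Psi(u))$ becomes
$$w=Z(\varepsilon w).\tag{1}$$
Fix a small $r\le1$, and set
$$\|Z\|=\sup_{|v|\le r}\big(|Z(v)|+\|Z'(v)\|\big),\qquad \mathcal G=\{\varepsilon\|Z\|\le r/2\}.$$
Fernique's theorem [12] gives $\mathbb P(\|Z\|>t)\le Ce^{-ct^2}$, so $\mathbb P(\mathcal G^c)\le Ce^{-c/\varepsilon^2}$. On $\mathcal G$, Banach's theorem gives a unique solution $W$ of (1) in the ball $|w|\le r/\varepsilon$, and $W$ is interior. Put $W=0$ off $\mathcal G$, and define
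$$u_\varepsilon(e)=F^{-1}(\varepsilon W).$$
Changing $r$ changes this variable with probability $O(e^{-c/\varepsilon^2})$.

Suppose $\bar\mu\circ\Psi$ is a contraction. Outside an event of the same size, $f\circ\Psi$ is then a contraction of a fixed ball around $u^\star$ containing the initial state. Hence $u_\varepsilon(e)$ is the limit of the trajectory-conditioned iteration of [1].

**Definition 2 (Sampler).** A sampler of rank $N$ on an open set $U$ is a $C^1$ map $S:U\to\mathbb R^{D\times N}$ that does not depend on $\varepsilon$. It replaces $e(x)$ by $S(x)\xi$, with $\xi\sim\mathcal N(0,I_N)$. For a coupling with $x^\star\in U$, its error is
$$\operatorname{err}_\varepsilon(S)=d_{\rm TV}\big(u_\varepsilon(e),\,u_\varepsilon(S\xi)\big).$$

The offsets of [1] are the values of $\varepsilon e$ along the mean path, and they converge to $\varepsilon e(x^\star)$. Run to convergence, that scheme is the constant sampler $S=\operatorname{Cov}(e(x^\star))^{1/2}$.

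### 2.2 Theoretical control of the sampling error

**Objective and strategy.** This subsection identifies the part of the covariance that the coupled law depends on. We first compute that law up to an exponentially small remainder, and then compare two fields.

**Definition 3 (Diagonal data).** The diagonal data of $e$ are
$$\Sigma(x)=\mathbb E[e(x)e(x)^\top],\qquad \Theta_i(x)=\mathbb E[\partial_ie(x)\,e(x)^\top],\quad 1\le i\le d.$$
They satisfy $\Theta_i+\Theta_i^\top=\partial_i\Sigma$. Suppose $\Sigma$ is $C^k$ and each $\Theta_i$ is $C^{k-1}$ near $x$. The *jet* $\mathbf j^k_x(e)$ consists of the Taylor polynomial at $x$ of $\Sigma$ to degree $k$ and those of the skew matrices $\Theta_i-\Theta_i^\top$ to degree $k-1$. We also set $\mathbf j^0_x(e)=\Sigma(x)$.

For $k\ge1$, jets lie in a vector space $\mathcal J_k$ with
$$\dim\mathcal J_k=\frac{D(D+1)}2\,b_k+\frac{dD(D-1)}2\,b_{k-1},\qquad b_k=\binom{d+k}{d}.\tag{2}$$
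The diagonal data also determine
$$\Lambda_{ii'}:=\mathbb E[\partial_ie\,\partial_{i'}e^\top-\partial_{i'}e\,\partial_ie^\top]=\partial_{i'}\Theta_i-\partial_i\Theta_{i'}.\tag{3}$$
For smooth fields this holds because the second derivatives cancel. For $C^1$ fields it follows in the sense of distributions by mollification.

**Proposition 1 (Law of the coupled solution).** *Assume $\Sigma\succ0$ on $\psi(\{|v|\le r\})$. Put*
$$\Theta^\psi_j=\sum_i\partial_j\psi_i\,\Theta_i,\qquad \Lambda^\psi_{jl}=\sum_{i,i'}\partial_j\psi_i\,\partial_l\psi_{i'}\,\Lambda_{ii'},$$
*with $\psi'$ evaluated at $\varepsilon w$ and $\Sigma,\Theta,\Lambda$ at $\psi(\varepsilon w)$. The law of $W$ is within $Ce^{-c/\varepsilon^2}$, in total variation norm, of the signed measure on $|w|\le r/\varepsilon$ with density*
$$q_\varepsilon(w)=\varphi_\Sigma(w)\Big\{1-\varepsilon\sum_j(\Theta^\psi_j\Sigma^{-1}w)_j+\varepsilon^2\sum_{j<l}(\Lambda^\psi_{jl})_{jl}+\mathcal Q\Big\}.\tag{4}$$
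*Here $\mathcal Q$ is a universal polynomial in the entries of $w$, $\Sigma^{-1}$, $\varepsilon\Theta^\psi$ and $\varepsilon^2\Lambda^\psi$. Each of its monomials has total degree at least two in the last two groups of variables.*

*Proof.* We follow the Kac–Rice argument [13] and keep the sign of the determinant. Define
$$q_\varepsilon(w)=\varphi_\Sigma(w)\,\mathbb E\big[\det(I-\varepsilon Z'(\varepsilon w))\mid Z(\varepsilon w)=w\big].$$
For continuous $g$ with $|g|\le1$ and a nonnegative, compactly supported approximate identity $\eta_\delta$, let
$$I_\delta=\int_{|w|\le r/\varepsilon}g(w)\,\eta_\delta(w-Z(\varepsilon w))\det(I-\varepsilon Z'(\varepsilon w))\,dw.$$
Conditioning on $Z(\varepsilon w)$ gives $\mathbb EI_\delta\to\int gq_\varepsilon$ as $\delta\to0$. On $\mathcal G$, the map $w\mapsto w-Z(\varepsilon w)$ is injective with positive Jacobian. A change of variables then gives $|I_\delta|\le1$ and $I_\delta\to g(W)$.

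It remains to control $\mathcal G^c$. Given $Z(v)=y$, the field $Z$ has the law of
$$Z+\operatorname{Cov}(Z(\cdot),Z(v))\,\Sigma(\psi(v))^{-1}(y-Z(v)),$$
whose norm is at most $C(\|Z\|+|y|)$. Uniformly in $v$ and $y$, therefore,
$$\begin{aligned}
&\varphi_{\Sigma(\psi(v))}(y)\,\mathbb E\big[|\det(I-\varepsilon Z'(v))|\,\mathbf 1_{\mathcal G^c}\mid Z(v)=y\big]\\
&\qquad\le Ce^{-c|y|^2}\,\mathbb E\big[(1+\|Z\|+|y|)^D\,\mathbf 1_{\{\|Z\|+|y|\ge c/\varepsilon\}}\big]\le Ce^{-c'/\varepsilon^2}.
\end{aligned}$$
Thus $\mathbb E[|I_\delta|\mathbf 1_{\mathcal G^c}]\le C\varepsilon^{-D}e^{-c'/\varepsilon^2}$ for every $\delta$. This proves the total variation estimate.

To obtain (4), write $\partial_jZ=\Theta_j^\psi\Sigma^{-1}Z+\Xi_j$ at the point $\varepsilon w$. The centered Gaussian matrix $\Xi$ with columns $\Xi_j$ is independent of $Z(\varepsilon w)$. Its expected $2\times2$ minors are the entries of
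$$\mathbb E[\Xi_j\Xi_l^\top-\Xi_l\Xi_j^\top]=\Lambda^\psi_{jl}-\Theta^\psi_j\Sigma^{-1}(\Theta^\psi_l)^\top+\Theta^\psi_l\Sigma^{-1}(\Theta^\psi_j)^\top.\tag{5}$$
Minors of odd order have mean zero. By Wick's formula, the expected wedge product of an even number of rows $\Xi^a$ is a signed sum, over pairings, of wedge products of the forms $\mathbb E[\Xi^a\wedge\Xi^b]$. Hence each expected minor of order $2s$ is a homogeneous polynomial of degree $s$ in the entries of (5). Expanding $\det(I-\varepsilon Z')$ in principal minors gives (4). ∎

The next theorem shows that equal diagonal data give exponential accuracy, and that any discrepancy in their jets is detected.

**Theorem 1 (Error and diagonal data).** *Let $e,\tilde e$ be centered Gaussian fields with $C^1$ paths near $x^\star$, and assume $\Sigma(x^\star)\succ0$.*

*(a) If their diagonal data agree near $x^\star$, then every coupling at $x^\star$ satisfies*
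$$d_{\rm TV}(u_\varepsilon(e),u_\varepsilon(\tilde e))\le Ce^{-c/\varepsilon^2}.$$

*(b) If $\mathbf j^k_{x^\star}(e)$ and $\mathbf j^k_{x^\star}(\tilde e)$ are defined and differ, then generic couplings at $x^\star$ satisfy*
$$d_{\rm TV}(u_\varepsilon(e),u_\varepsilon(\tilde e))\ge c\varepsilon^k.$$

*Proof.* Since $F^{-1}$ is injective, it suffices to compare $W$ and $\tilde W$. Part (a) follows from (3) and Proposition 1.

For (b), take $x^\star=0$ and let $m\le k$ be the first order at which the jets differ. If $m=0$, then $W$ and $\tilde W$ converge in law to different Gaussian vectors, so their distance stays bounded below.

Let $m\ge1$. Then
$$\Sigma-\tilde\Sigma=\sigma(x)+o(|x|^m),\qquad \Theta_i-\tilde\Theta_i=\gamma_i(x)+o(|x|^{m-1}).$$
The polynomials $\sigma$ and $\gamma_i$ are homogeneous of degrees $m$ and $m-1$, are not all zero, and satisfy $\gamma_i+\gamma_i^\top=\partial_i\sigma$.

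Fix $w$, and put $\Sigma_0=\Sigma(0)$ and $a=\Sigma_0^{-1}w$. We have $\psi(\varepsilon w)=\varepsilon Jw+o(\varepsilon)$. The quantities $\Sigma$, $\varepsilon\Theta^\psi$ and $\varepsilon^2\Lambda^\psi$ differ between the two fields by $O(\varepsilon^m)$, so $\mathcal Q$ differs by $O(\varepsilon^{m+1})$. It follows from (4) that $\varepsilon^{-m}(q_\varepsilon-\tilde q_\varepsilon)(w)$ converges to $\varphi_{\Sigma_0}(w)\Pi(J,w)$, where
$$\Pi(J,w)=\tfrac12a^\top\sigma(Jw)a-\tfrac12\operatorname{tr}\big(\Sigma_0^{-1}\sigma(Jw)\big)-\sum_i\big(J\gamma_i(Jw)a\big)_i+\lambda(J,w).$$
The polynomial $\lambda$ comes from (3). It is homogeneous of degree $m-2$ in $w$, and it vanishes if $m=1$.

Suppose $\Pi$ were identically zero. Its part of degree $m+2$ in $w$ gives $a^\top\sigma(Jw)a=0$. For $w\ne0$ the vector $Jw$ is arbitrary, so $\sigma=0$ and each $\gamma_i$ is skew.

Now fix $w\neq0$ and $z\in\mathbb R^d$. The part of degree $m$ gives $\sum_i(J\gamma_i(z)a)_i=0$ whenever $Jw=z$. Any vector orthogonal to $w$ may be added to row $i$ of $J$, so $\gamma_i(z)a$ is a multiple of $w$. Since $a^\top\gamma_i(z)a=0$ and $a^\top w>0$, this multiple is zero. Thus every $\gamma_i$ vanishes, a contradiction.

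Hence $\Pi(J,\cdot)\not\equiv0$ for $J$ outside a proper algebraic set. For such $J$, Fatou's lemma gives $\liminf\varepsilon^{-m}\|q_\varepsilon-\tilde q_\varepsilon\|_{L^1}>0$, and Proposition 1 concludes the proof. ∎

**Remark 1 (Interpretation of Theorem 1).** An accurate sampler need not approximate the covariance between distinct points. It is enough that it solve
$$SS^\top=\Sigma,\qquad \partial_iS\,S^\top=\Theta_i\quad(1\le i\le d).\tag{6}$$
Several independent surrogates can be stacked into one field. Their diagonal data are then block diagonal, so (6) can be solved for each surrogate separately.

### 2.3 Rank needed to reproduce the diagonal data

Define
$$N_k=\frac{D+1}2+\Big(1-\frac1k\Big)\frac{d(D-1)}2,\qquad N_\infty=1+\frac{(d+1)(D-1)}2.$$
A parameter count shows that samplers of low rank obey a polynomial relation.

**Proposition 2 (Algebraic obstruction).** *For each $k\ge1$ there is a nonzero polynomial $P_k$ on $\mathcal J_k$ such that $P_k(\mathbf j^k_x(S\xi))=0$ for every $C^k$ sampler of rank $N<N_k$ and every $x$ in its domain.*

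*Proof.* After adding zero columns, we may take $N$ to be the largest integer below $N_k$. Write the Taylor polynomial of $S$ at $x$ as $S_{<k}+S_k$, with $S_k$ homogeneous of degree $k$. The term $S_k$ enters the jet only through the $D\times D$ matrix $Y=S_kS(x)^\top$: it adds $Y+Y^\top$ to $\Sigma$ and $\partial_iY$ to $\Theta_i$.

The jet is therefore a polynomial function of $DNb_{k-1}+D^2(b_k-b_{k-1})$ parameters. Since $b_k=(1+d/k)b_{k-1}$, the dimension (2) exceeds this number by $Db_{k-1}(N_k-N)>0$. The coordinates of the jet are thus algebraically dependent. ∎

In the other direction, system (6) is solvable with a rank close to $N_\infty$.

**Proposition 3 (Construction of a sampler).** *Suppose the diagonal data are smooth, with $\Sigma\succ0$, on an open set $U$.*

*(a) For every compact $\mathcal K\subset U$ and every integer $s\ge2$, system (6) has a $C^s$ solution near $\mathcal K$ of rank $D(\lceil d/2\rceil+2)$.*

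*(b) If $D=2$ and the data are real-analytic, then (6) has a smooth solution of rank $\lfloor d/2\rfloor+2$ near almost every point of $U$.*

*Proof.* Put $L=\Sigma^{1/2}$ and $S=LT$. System (6) becomes
$$TT^\top=I,\qquad \partial_iT\,T^\top=A_i:=L^{-1}(\Theta_i-\partial_iL\,L)L^{-1},\tag{7}$$
and each $A_i$ is skew.

(a) Multiply $A$ by a cutoff equal to one near $\mathcal K$. Seeking $T$ in the form $\hat T(\theta x)$ replaces $A$ by $\theta^{-1}A(\cdot/\theta)$. Taking $\theta$ large, we may assume that $A$ is as small as needed in the space $C^{s,1/2}(\mathbb R^d)$ of bounded Hölder functions.

*Step 1: a solution for $A=0$.* Let $d'=\lceil d/2\rceil$. The $d'$-torus embeds in $\mathbb R^{d'+1}$, and hence in the unit sphere of $\mathbb R^{d'+2}$. This gives a smooth periodic immersion $\phi$ of $\mathbb R^{d'}$ into that sphere.

View $\mathbb R^d$ as a subspace of $\mathbb R^{d'}\times\mathbb R^{d'}$, and set $\pi_a(x',x'')=x'+ax''$ for $1\le a\le D$. For $a\ne b$, the map $(\pi_a,\pi_b)$ is injective, so the ranges of $\pi_a^\top$ and $\pi_b^\top$ span $\mathbb R^d$.

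Split the columns into $D$ blocks of size $d'+2$. Let row $a$ of $T_0$ equal $\phi(\pi_ax)$ in block $a$ and zero elsewhere. Then $T_0T_0^\top=I$ and $\partial_iT_0\,T_0^\top=0$.

*Step 2: a pointwise linear system.* Given a $D\times D$ matrix $g$ and skew matrices $h_1,\dots,h_d$, consider
$$VT_0^\top=g,\qquad \partial_iT_0\,V^\top-V\partial_iT_0^\top=h_i.\tag{8}$$
Let $v_{ab}$ be block $b$ of row $a$ of $V$, and put $\beta_{ab}=\phi'(\pi_bx)^\top v_{ab}$. Then (8) reads
$$v_{ab}\cdot\phi(\pi_bx)=g_{ab}\quad\text{for all }a,b,\qquad \pi_a^\top\beta_{ba}-\pi_b^\top\beta_{ab}=((h_i)_{ab})_{i\le d}\quad\text{for }a<b.$$
The second equations can be solved for $\beta$ by the spanning property. The vectors $\phi,\partial_1\phi,\dots,\partial_{d'}\phi$ are linearly independent, so $v_{ab}$ can then be found. Taking least-norm solutions gives a linear solution operator $V=\mathcal R_x(g,h)$. By periodicity, $\mathcal R_x$ and all its derivatives in $x$ are bounded.

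*Step 3: the nonlinear equation.* For $V\in C^{s,1/2}$, put $\alpha_i=\frac12(\partial_iV\,V^\top-V\partial_iV^\top)$. The expression
$$\omega_{ij}:=\partial_j\alpha_i-\partial_i\alpha_j=\partial_iV\,\partial_jV^\top-\partial_jV\,\partial_iV^\top$$
contains no second derivatives. With $\mathcal L=(1-\Delta)^{-1}$, we have
$$\alpha_i=\partial_i\chi+\rho_i,\qquad \chi=-\sum_j\partial_j\mathcal L\alpha_j,\qquad \rho_i=\mathcal L\alpha_i-\sum_j\partial_j\mathcal L\omega_{ij}.$$
The Schauder estimate [14] states that $\mathcal L$ is bounded from $C^{s-1,1/2}(\mathbb R^d)$ to $C^{s+1,1/2}(\mathbb R^d)$. So $\chi$ and $\rho_i$ are bounded quadratic maps of $V$ into the skew-valued functions of class $C^{s,1/2}$. For small $A$, Banach's theorem therefore gives a solution of
$$V=\mathcal R_x\big(-\tfrac12VV^\top-\chi(V),\ A-\rho(V)\big).$$
Set $T=T_0+V$. Then $TT^\top=I-\chi-\chi^\top=I$, and
$$\begin{aligned}
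\partial_iT\,T^\top&=(\partial_iT_0\,V^\top-V\partial_iT_0^\top)+\partial_i\big(VT_0^\top+\tfrac12VV^\top\big)+\alpha_i\\
&=A_i-\rho_i-\partial_i\chi+\alpha_i=A_i.
\end{aligned}$$

(b) Here (7) asks for orthonormal rows $t_1,t_2$ with $t_2\cdot dt_1=\vartheta$, where $\vartheta=\sum_i(A_i)_{12}\,dx_i$. Orthonormal pairs form the unit tangent bundle of the sphere in $\mathbb R^N$, and $t_2\cdot dt_1$ is its standard contact form. In Darboux coordinates centered at a point, this form is $dz+\sum_{j\le N-2}p_j\,dq_j$.

By analyticity, $d\vartheta$ has locally constant rank near almost every point of $U$. There, the Darboux theorem for closed two-forms and the Poincaré lemma give $\vartheta=dz+\sum_{j\le\lfloor d/2\rfloor}p_j\,dq_j$, for smooth functions vanishing at that point. These functions define the required map when $N=\lfloor d/2\rfloor+2$. ∎

## 3. Application: Coregionalized Matérn Surrogates

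### 3.1 Surrogate model

Consider the LMC kernel
$$\kappa(x-y)=\sum_{q=1}^QB_q\kappa_q(x-y),\qquad B_q\succeq0,\qquad B:=\sum_qB_q\succ0.$$
Each $\kappa_q$ is a Matérn correlation with smoothness $\nu_q\in\{3/2,5/2,\dots\}$ and invertible scaling matrix $M_q$. Thus
$$\kappa_q(x)=p_q(|M_qx|)\,e^{-|M_qx|},\qquad \hat\kappa_q(\omega)\propto(1+|M_q^{-\top}\omega|^2)^{-\nu_q-d/2},$$
where $p_q$ is a polynomial with positive coefficients and $p_q(0)=1$.

All outputs are observed without noise at distinct points $X=(z_1,\dots,z_n)$. Let $e$ be the posterior error, which has $C^1$ paths. With the block matrices $K=(\kappa(z_j-z_l))_{j,l}$ and $R(x)=(\kappa(x-z_j))_j$, its diagonal data are
$$\Sigma=B-RK^{-1}R^\top,\qquad \Theta_i=-\partial_iR\,K^{-1}R^\top.\tag{9}$$
They are real-analytic on the set $\mathcal C$ of configurations $(x,X)$ of $n+1$ distinct points. This set is connected because $d\ge2$. The spectral density of $\kappa$ is positive definite, so $K\succ0$ and $\Sigma\succ0$ on $\mathcal C$.

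**Corollary 1 (Two samplers of rank $D$).** *Let $n\ge1$.*

*(a) For almost every $x^\star$ and generic couplings at $x^\star$, the constant-offset sampler satisfies $c\varepsilon\le\operatorname{err}_\varepsilon\le C\varepsilon$.*

*(b) If $Q\le2$, or if all $B_q$ are diagonal, one sampler of rank $D$ has error at most $Ce^{-c/\varepsilon^2}$ for every coupling with $x^\star\notin X$.*

*Proof.* (a) The analytic function $\Sigma$ is not constant, since it tends to zero at the design points. So its derivative is nonzero at almost every $x^\star$, and Theorem 1(b) applies with $k=1$. The upper bound follows from (4), which gives $|q_\varepsilon(w)-\varphi_{\Sigma(x^\star)}(w)|\le C\varepsilon e^{-c|w|^2}$.

(b) In both cases a linear change of outputs makes every $B_q$ diagonal. The coordinates of $e$ are then independent, and $S=\operatorname{diag}(\sqrt{\Sigma_{aa}})$, the sampler used in [2], solves (6). ∎

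The lower bound concerns kernels that cannot be split in this way.

**Assumption 1 (Generic coregionalization).** The matrices $B^{-1}B_q$ generate the algebra $\mathbb R^{D\times D}$, and the functions $x\mapsto|M_qx|$ are linearly independent over $\mathbb Q$.

An example is
$$B_1=I,\quad B_2=\operatorname{diag}(1,\dots,D),\quad B_3=\mathbf 1\mathbf 1^\top,\qquad M_q=\sqrt q\,I.$$
The generated algebra contains $B^{-1}$, hence $B$, $B_2$ and $B_3$, and hence every matrix unit. Failure of the first condition is an algebraic condition on the $B_q$. Failure of the second is a countable union of null conditions on the $M_q$. So Assumption 1 holds for almost all hyperparameters when $Q\ge3$.

### 3.2 Absence of algebraic relations

Proposition 2 alone says nothing about a given kernel, whose posteriors could all satisfy $P_k=0$. This happens in Corollary 1(b) whenever $D<N_k$. The next result excludes it under Assumption 1. The idea is that the exponentials in (9) behave like independent variables, and enough design points can then encode any jet.

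**Proposition 4 (Posterior jets satisfy no polynomial relation).** *Suppose Assumption 1 holds. Let $k\ge1$, $\ell=Qb_k$ and*
$$n\ge n_0:=\ell+4\ell^2D^4.$$
*For every nonzero polynomial $P$ on $\mathcal J_k$, we have $P(\mathbf j^k_x(e))\ne0$ for almost every $(x,X)\in\mathcal C$.*

*Proof.* By analyticity, one configuration with $P\ne0$ suffices. Multiplying the outputs by $B^{-1/2}$, we may assume $B=I$. Write $z_0=x$.

*Step 1: choice of points.* For almost every configuration, the numbers
$$r_{qjl}=|M_q(z_j-z_l)|,\qquad 1\le q\le Q,\quad 0\le j<l\le n,$$
are linearly independent over $\mathbb Q$. Otherwise some nontrivial integer relation $\sum m_{qjl}r_{qjl}=0$ would hold on a set of positive measure, and therefore everywhere. Near a configuration where only $z_j$ and $z_l$ coincide, the terms of all other pairs are smooth. Hence $\sum_qm_{qjl}|M_q\,\cdot\,|$ is differentiable at $0$. This function is even and positively homogeneous of degree one, so it vanishes. Assumption 1 then forces all $m_{qjl}=0$, a contradiction.

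Translate so that $z_0=0$. Let $\mathcal V_q$ be the span of the degree-$k$ Taylor polynomials at $0$ of the functions $\kappa_q(\cdot-z)$, $z\ne0$. Give each index $j\le\ell$ a label $q(j)$, using each label $b_k$ times. Choose a configuration with the independence property such that, for each $q$, the points labelled $q$ span $\mathcal V_q$. This is possible because spanning is a nonempty open condition. Put
$$R_0(x)=\big(B_{q(j)}\kappa_{q(j)}(x-z_j)\big)_{1\le j\le\ell}.$$

*Step 2: an arbitrary matrix in place of $K^{-1}$ gives every jet.* For a function $g(x,y)$, let $\tau(g)$ consist of the Taylor polynomial at $0$ of $g(x,x)$ to degree $k$ and those of $(\partial_{x_i}-\partial_{y_i})g|_{y=x}$ to degree $k-1$. For matrices, apply $\tau$ entrywise. By (9),
$$\mathbf j^k_0(e)=(I,0)-\tau\big(R(x)K^{-1}R(y)^\top\big).\tag{10}$$

We first show that $\mathcal V_q$ contains the Taylor polynomials of $e^{\zeta\cdot x}$ and $x_ie^{\zeta\cdot x}$ for every $\zeta$ on the ellipsoid $\mathcal E_q=\{|M_q^{-\top}\zeta|=1\}$. A linear form on Taylor polynomials can be written $g\mapsto p(\partial)g(0)$. If it annihilates $\mathcal V_q$, the distribution $p(\partial)\kappa_q$ is supported at $0$, so its Fourier transform is a polynomial. Squaring this identity shows that
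$$(1-|M_q^{-\top}\zeta|^2)^{2\nu_q+d}\quad\text{divides}\quad p(\zeta)^2.$$
The exponent exceeds two, so $p$ and $\nabla p$ vanish on $\mathcal E_q$. These are the values of the linear form on the stated functions, which proves the claim.

Next, $\tau$ maps $\mathcal V_q\otimes\mathcal V_{q'}$ onto all tuples of scalar Taylor polynomials. To see this, take $\zeta\in\mathcal E_q$ and $\zeta'\in\mathcal E_{q'}$. The function $e^{\zeta\cdot x+\zeta'\cdot y}$ has first component $e^{(\zeta+\zeta')\cdot x}$. Its product with $x_i-y_i$ has a single nonzero component, $2e^{(\zeta+\zeta')\cdot x}$, in the position of the $i$th derivative. Since $d\ge2$, the set $\mathcal E_q+\mathcal E_{q'}$ has nonempty interior, so these exponentials span all Taylor polynomials.

Given $\mathbf t\in\mathcal J_k$, choose matrices $g_{qq'}$ with entries in $\mathcal V_q\otimes\mathcal V_{q'}$ and $\tau(g_{qq'})=\mathbf t$. As $\sum_qB_q=I$, we get $\tau(\sum_{q,q'} B_qg_{qq'}B_{q'})=\mathbf t$. Thus $\mathbf t=\tau(R_0(x)HR_0(y)^\top)$ for some matrix $H$. The first component of $\mathbf t$ is symmetric and the others are skew, so $H^\top$ gives the same jet. Hence $H$ can be taken symmetric. By density of invertible matrices, there is an invertible symmetric $H$ with
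$$P\big((I,0)-\tau(R_0(x)HR_0(y)^\top)\big)\ne0.\tag{11}$$

*Step 3: realization of $H$.* Let $\mathcal B=\operatorname{span}(B_q)$, which contains $I$. We construct a symmetric matrix $K_0$ with $n\times n$ blocks, with diagonal blocks $I$ and all other blocks in $\mathcal B$, whose Schur complement on the first $\ell$ indices is $H^{-1}$.

The span of the products of $p$ elements of $\mathcal B$ grows strictly with $p$ until it equals $\mathbb R^{D\times D}$. So every $D\times D$ matrix is a sum of at most $D^2$ products $C_0\cdots C_p$, with $C_i\in\mathcal B$ and $p=D^2-1$.

Regard indices as vertices and off-diagonal blocks as edge weights. For one such product and indices $j\le l\le\ell$, join $j$ to $l$ by a path through $2p$ new vertices, with successive weights
$$C_0,\ I,\ C_1,\ I,\ \dots,\ I,\ C_p.$$
Attach to each new vertex one further vertex, by an edge of weight $I$. Gaussian elimination of the attached vertices turns the diagonal blocks of the $2p$ path vertices into $0$.

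Now eliminate the path vertices in consecutive pairs. Each pivot is $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$, and each elimination replaces the two adjacent weights by minus their product. The only net effect is to add $(-1)^pC_0\cdots C_p$ to block $(j,l)$ and its transpose to block $(l,j)$. If $j=l$, both are added to the diagonal block.

Disjoint paths contribute additively, so every symmetric Schur complement is attainable. At most $4\ell^2D^4$ new vertices are used, and any remaining vertices are left isolated. All pivots are invertible. Therefore $K_0$ is invertible, and the leading $\ell D\times\ell D$ block of $K_0^{-1}$ is $H$.

*Step 4: return to an actual design.* Consider the design $tX$ with $t>0$, and write $E_{qjl}=e^{-tr_{qjl}}$. The off-diagonal blocks of $K$ are $\sum_qB_q\,p_q(tr_{qjl})E_{qjl}$. Each Taylor coefficient of $\kappa_q(\cdot-tz_j)$ at $0$ is $E_{q0j}$ times a Laurent polynomial in $t$. By (10) and Cramer's rule,
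$$(\det K)^{\deg P}\,P(\mathbf j^k_0(e))=\mathcal P(t,E),$$
where $\mathcal P$ is a polynomial in $E$ whose coefficients are Laurent polynomials in $t$.

This polynomial is nonzero. Indeed, set $t=1$ and treat the $E_{qjl}$ as free variables. Since $p_q(r_{qjl})>0$, those with $j\ge1$ can be chosen to give $K=K_0$. Give $E_{q0j}$ its true value if $j\le\ell$ and $q=q(j)$, and the value zero otherwise. Then $R=(R_0,0)$, and $\mathcal P\ne0$ by (11).

Finally, restore $E_{qjl}=e^{-tr_{qjl}}$. By Step 1, distinct monomials in $E$ decay at distinct exponential rates. The slowest one with a nonzero coefficient dominates, so $\mathcal P\neq0$ for large $t$. ∎

### 3.3 Rank and accuracy of the samplers

Combining the preceding results gives the main theorem.

**Theorem 2 (Rank threshold).** *Let $d,D\ge2$, and let $e$ be the posterior error of Section 3.1.*

*(a) Suppose Assumption 1 holds, and let $k\ge1$ and $n\ge n_0(d,D,Q,k)$. For almost every design $X$ there is an open set $O_X\subset\mathbb R^d\setminus X$ of full measure with the following property. Let $S$ be any $C^k$ sampler of rank $N<N_k$ on an open set $U$. Then, for generic couplings at $x^\star$,*

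- *$\operatorname{err}_\varepsilon(S)\ge c\varepsilon^k$ for every $x^\star\in U\cap O_X$;*
- *$\operatorname{err}_\varepsilon(S)\ge c\varepsilon$ for every $x^\star$ in an open dense subset of $U$.*

*With $k=dD$, this applies to every rank $N<N_\infty=1+(d+1)(D-1)/2$.*

*(b) For every design, every compact $\mathcal K\subset\mathbb R^d\setminus X$ and every integer $s\ge2$, there is a $C^s$ sampler of rank $D(\lceil d/2\rceil+2)$ such that every coupling with $x^\star\in\mathcal K$ satisfies*
$$\operatorname{err}_\varepsilon(S)\le Ce^{-c/\varepsilon^2}.$$

*(c) If $D=2$, the same bound holds near almost every point with a smooth sampler of rank $\lceil N_\infty\rceil=\lfloor d/2\rfloor+2$.*

*Proof.* (a) Let $O_X=\{x\notin X: P_k(\mathbf j_x^k(e))\ne0\}$. This set is open. By Proposition 4 and Fubini's theorem, it has full measure for almost every $X$. By Proposition 2, the jets of $e$ and $S\xi$ differ at every point of $U\cap O_X$. Theorem 1(b) gives the first bound.

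In particular, the diagonal data of $e$ and $S\xi$ cannot agree on a nonempty open subset of $U$. They therefore differ on an open dense subset of $U\setminus X$, where Theorem 1(b) applies with $k=1$. This gives the second bound.

Since $2N_\infty$ is an integer, $N<N_\infty$ implies
$$N\le N_\infty-\tfrac12<N_\infty-\tfrac{D-1}{2D}=N_{dD}.$$

Parts (b) and (c) follow from Proposition 3 and Theorem 1(a). ∎

**Remark 2 (Interpretation of Theorem 2).** The set $O_X$ does not depend on the sampler. The first bound in (a) therefore covers samplers tuned to the nominal input, as the scheme of [1] is. Even with that tuning, an error $o(\varepsilon^2)$ for all gains requires a rank of at least about $dD/4$. The second bound concerns one sampler used over a range of nominal inputs, as happens when physical parameters vary. The exceptional set of gains depends on $S$, so samplers tuned to one particular gain are not covered.

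**Remark 3 (Designs).** Part (a) holds almost surely for any random design with a joint density and $n\ge n_0$ points. This includes Latin hypercube designs with uniform sampling within cells. Adding training points does not remove the obstruction, although it changes the constants.

## 4. Conclusion

Up to an exponentially small remainder, the law of a coupled GP solution depends on the posterior covariance only through its values and first derivatives on the diagonal. For the Matérn models studied here, reproducing these data takes $D$ Gaussian variables when there are at most two latent components. For generic models with three or more components and almost every sufficiently large design, the rank that a smooth sampler needs lies between $1+(d+1)(D-1)/2$ and $D(\lceil d/2\rceil+2)$. These bounds differ by less than $2D+d/2$, and the local threshold is exact for two outputs.

The results concern Gaussian samplers, nominal inputs off the design, and small amplitude at a fixed design. No uniformity in the fill distance is claimed. The value of $n_0$ is large and has not been optimized, and the sharpness of $N_k$ for fixed $k$ remains open.
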